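# On Learning Every Random Utility Model from $\exp(\tilde O(n^{1/4}))$ Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random utility model is an arbitrary distribution over rankings of $n$ items. A learner shows menus to randomly drawn participants, records their favorite items, and must then predict the choice distribution of every menu. The best published bound on the number of observations is $\exp(\tilde O(\sqrt n))$. We show that $\exp(\tilde O(n^{1/4}))$ observations from adaptively chosen menus suffice, even for inverse-polynomial accuracy. The same exponent holds for the statistical query complexity of agnostically learning conjunctions and of learning DNF formulas, where the best known exponent was $1/3$. The proof approximates the set-disjointness matrix by a low-rank matrix and uses this to find a short list of menus that verifies any proposed model. All bounds concern samples and queries, not running time.

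## 1 Introduction

How many choices must be observed before we can predict what a population will choose from every possible menu? Suppose that each participant ranks $n$ items, and that the rankings are drawn independently from an unknown distribution $\lambda$. A participant who is shown a menu $S$ reports the best item in it. We write $\Pr_\lambda(i\mid S)$ for the probability that this item is $i$. This is the *random utility model* (RUM) [1]. It contains the logit, probit and Mallows models and all their mixtures, and it is the basis of nonparametric choice modeling [2].

The learner may select the menus, but sees each participant only once. It must approximate $\Pr_\lambda(\cdot\mid S)$ in total variation for all menus simultaneously. The answer has a short description, because every RUM is close to one supported on polynomially many rankings [3]. The difficulty is to decide which menus to show.

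Chierichetti, Giacchini, Kumar, Panconesi and Tomkins [4] proved that menus of size $\Theta(\sqrt n)$ are necessary and sufficient for constant accuracy. Showing all such menus gives a learner that uses $\exp(\tilde O(\sqrt n))$ observations. The square root is the one familiar from approximate inclusion–exclusion [5]. Their lower bound concerns the size of the menus, and leaves open how much can be saved by choosing large menus adaptively.

Related problems in learning theory have stopped at the exponent $1/3$. Diakonikolas, Kane and Ren [6] learn disjunctions agnostically with $\exp(\tilde O(n^{1/3}))$ statistical queries. Klivans and Servedio [7] learn polynomial-size DNF formulas with the same exponent. For DNF, no representation by halfspaces over a fixed feature set can do better [8].

**Summary of results and contributions.** We obtain the exponent $1/4$ for all of these problems. Put
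$$\Lambda(n,\varepsilon):=n^{1/4}\,(\ln n)^2\,\big(\ln (n/\varepsilon)\big)^2 .$$

- *Choices.* Every RUM can be learned on all menus, to accuracy $\varepsilon$, from $\exp(O(\Lambda(n,\varepsilon)))$ observations. The output is itself a RUM (Theorem 3).
- *Top-$k$ lists.* If participants report their $k$ best items, the distribution of that list can be learned on all menus. The bound is the same with $\varepsilon/n^k$ in place of $\varepsilon$ (Theorem 3).
- *Statistical queries.* Under arbitrary distributions, $\exp(\tilde O(n^{1/4}))$ queries of tolerance $\exp(-\tilde O(n^{1/4}))$ suffice to learn conjunctions agnostically and to learn polynomial-size DNF formulas (Theorem 4).

We do not prove a matching lower bound, and our algorithms take exponential time. In particular, Theorem 4 does not improve the running times in [6, 7].

**Related literature.** Much smaller bounds are known for parametric models. For example, multinomial logits can be learned on all menus, to constant accuracy, from $O(n\log n)$ adaptive queries [9]. We make no assumption on $\lambda$.

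Our analysis concerns set disjointness under product distributions, whose study began with Babai, Frankl and Simon [10]. The closest work is by Bottesch, Gavinsky and Klauck [11], who give a quantum communication bound of $\tilde O(n^{1/4})$ in that setting. Quantum protocols yield low-rank approximations [12], so the exponent $1/4$ for disjointness at constant error should be credited to them. Our application needs inverse-polynomial error. We prove a rank bound whose logarithm is polylogarithmic in the inverse error, by a covering argument that does not use their protocol. We then show that this average-case bound controls the worst-case complexity of learning from choices.

We borrow several techniques. The moment argument in Lemma 1 adapts the sifting and positivity steps of Kelley and Meka [13] and of Kelley, Lovett and Meka [14]. The two-sided approximation in Lemma 5 is the device of Bazzi [15], in the form given by Razborov [16]. The determinant potential in Lemma 4 is standard in kernel methods [17]. The outer loop is the multiplicative weights method for query release [18, 19].

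## 2 A Low-Rank Approximation of Disjointness

**Preliminary.** Throughout, $n\ge 2$, accuracy and confidence parameters lie in $(0,1/2)$, and constants in $O(\cdot)$ are absolute. For $x,y\subseteq[n]$, let
$$Z(x,y)=Z_y(x):=\mathbb I\{x\cap y=\emptyset\}.$$
This matrix describes choices: if $x$ is the set of items that a participant prefers to $i$, then the participant chooses $i$ from a menu $S\ni i$ exactly when $Z_S(x)=1$.

Let $\mathcal U$ be the set of vectors in $\mathbb R^n$ with nonnegative entries and Euclidean norm one. We fix $\kappa:=1/40$.

**The approximation.** A matrix that is close to $Z$ in every entry has rank $\exp(\Omega(\sqrt n))$; see [20]. A smaller rank suffices when the error is averaged over an independent row and column.

**Theorem 1.** *Let $\alpha$ and $\beta$ be any distributions on subsets of $[n]$, and let $\theta\in(0,1/2)$. There is a real matrix $G$ of rank at most $\exp(O(\Lambda(n,\theta)))$ such that*
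$$\mathbb E_{x\sim\alpha,\;y\sim\beta}\big[(G(x,y)-Z(x,y))^2\big]\le\theta .$$

**Proof outline and key intermediate results.** The usual approximation applies a Chebyshev polynomial to $|x\cap y|/n$. This quantity can be as small as $1/n$ on an intersecting pair, which leads to degree $\sqrt n$. We replace it by a matrix $P$ of quasi-polynomial rank with entries in $[0,1]$. The new matrix is at least $1/(2\sqrt n)$ on every intersecting pair and is nearly zero on most disjoint pairs. Degree about $n^{1/4}$ then suffices.

We build $P$ from fractional covers. A *dictionary* is a finite set $\mathcal D\subset\mathcal U$ that contains the standard basis. Given $u\in\mathcal U$, a *cover* of $x$ is a family of weights $w_v\ge0$, $v\in\mathcal D$, such that
$$\sum_{v\in\mathcal D}w_v\,v(i)\ge u(i)\qquad\text{for all } i\in x. \tag{1}$$
Its *cost* is $\sum_v w_v$. We call $x$ *tight* for $(u,\mathcal D)$ if every cover of $x$ costs at least $1-\kappa$.

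For example, let $u=(1,\dots,1)/\sqrt n$. The basis vectors cover any set of size at most $\sqrt n/2$ at cost at most $1/2$. Large sets can also be cheap. If $[n]$ is split into $b$ equal blocks, their normalized indicator vectors cover a union of $\sqrt b/2$ blocks at cost $1/2$.

By linear programming duality, a tight set supports a vector that certifies its tightness. The first lemma gives a condition under which two such vectors are rarely orthogonal.

**Lemma 1.** *Let $p\ge2$ be even and $u\in\mathcal U$. Let $\phi,\psi$ be independent, finitely supported random vectors in $[0,1]^n$. Suppose that each $\chi\in\{\phi,\psi\}$ satisfies $\langle\chi,u\rangle=1-\kappa$ almost surely, and*
$$\Pr\big(\langle\chi,v\rangle\ge1+\kappa\big)\le\kappa\, n^{-2p}\qquad\text{for all }v\in\mathcal U .$$
*Then $\Pr(\langle\phi,\psi\rangle=0)\le2^{-p}$.*

We can enforce this condition by enlarging the dictionary whenever it fails. Put $N_p:=n+(n+1)\kappa^{-3}(2n^2)^p$.

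**Lemma 2 (Tight sets intersect).** *Let $p\ge2$ be even, let $u\in\mathcal U$, and let $x\sim\alpha$ and $y\sim\beta$ be independent. There are dictionaries $\mathcal D,\mathcal D'$, each of size at most $N_p$, such that*
$$\Pr\big(x\text{ is tight for }(u,\mathcal D),\ y\text{ is tight for }(u,\mathcal D'),\ x\cap y=\emptyset\big)\le2^{-p}.$$

Lemma 2 leads to a recursion. If both sets are tight, we declare that they intersect. Otherwise we replace $u$ by a cheap cover of one of them. This step does not decrease the weight on any common element, while it reduces the total cost by a constant factor. Hence $O(\log n)$ levels suffice.

**Lemma 3.** *Let $p\ge2$ be even and let $h\ge0$ be an integer. For all $u\in\mathcal U$ and all distributions $\alpha,\beta$, there is a matrix $P$ with entries in $[0,1]$ such that:*

1. *$P(x,y)\ge u(i)-(1-\kappa)^h$ for all $x,y\subseteq[n]$ and all $i\in x\cap y$;*
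2. *$\mathbb E_{x\sim\alpha,\,y\sim\beta}[P(x,y)Z(x,y)]\le2^{-p}/\kappa$;*
3. *$\operatorname{rank}P\le(2N_p+1)^h$.*

The proofs of these lemmas and of Theorem 1 are in Appendix A.

## 3 Analysis of the Learning Problem

Theorem 1 is an average-case statement about known distributions. The learner does not know the population and must be accurate on every menu. We first bridge this gap for a single random set, and then return to rankings.

### 3.1 The case of one random set

A *subdistribution* $\mu$ is a nonnegative measure on subsets of $[n]$ with total mass at most one. Write $\mu(f):=\sum_x\mu(x)f(x)$ and $\|f\|_\mu^2:=\mu(f^2)$. Thus $\mu(Z_T)$ is the mass of the sets that avoid $T$.

A *query of tolerance $\tau$* to an unknown subdistribution $\nu$ names a set $U$. It receives an arbitrary number within $\tau$ of $\nu(Z_U)$.

**Theorem 2.** *There are an integer $M=\exp(O(\Lambda(n,\varepsilon)))$ and a deterministic algorithm with the following property. For every subdistribution $\nu$, the algorithm makes at most $M$ queries of tolerance $1/M$. It outputs a subdistribution $\mu$ such that*
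$$|\mu(Z_T)-\nu(Z_T)|\le\varepsilon\qquad\text{for all }T\subseteq[n].$$

**Proof outline and key intermediate results.** We apply Theorem 1 to the learner's current hypothesis $\mu$, which is known. The first step shows that a few columns of $Z$ approximately span all the others.

**Lemma 4.** *For every subdistribution $\mu$ and $\theta\in(0,1/2)$, one can compute sets $U_1,\dots,U_m$, with $m\le\exp(O(\Lambda(n,\theta)))$, that have the following property. For each $T\subseteq[n]$ there is $c\in\mathbb R^m$ with*
$$\|c\|_2\le1\qquad\text{and}\qquad\Big\|Z_T-\sum_{a=1}^m c_aZ_{U_a}\Big\|_\mu^2\le\theta .$$

These approximations may be poor on sets that have small mass under $\mu$ and large mass under $\nu$. We therefore convert them into upper and lower bounds that hold pointwise. The conversion uses products of columns, which can still be queried because $Z_UZ_{U'}=Z_{U\cup U'}$.

**Lemma 5 (Verification).** *There is an integer $M_0=\exp(O(\Lambda(n,\varepsilon)))$ for which the following holds. For every subdistribution $\mu$, one can compute a family $\mathcal Q(\mu)$ of at most $M_0$ sets such that, for every subdistribution $\nu$,*
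$$\max_{U\in\mathcal Q(\mu)}|\nu(Z_U)-\mu(Z_U)|\le\frac1{M_0}\quad\Longrightarrow\quad\max_{T\subseteq[n]}|\nu(Z_T)-\mu(Z_T)|\le\varepsilon .$$

The algorithm queries $\mathcal Q(\mu)$. If the answers agree with $\mu$, it stops. Otherwise it reweights $\mu$ along a set on which they disagree, and repeats. It never constructs the matrix of Theorem 1, which serves only to bound $|\mathcal Q(\mu)|$. The details are in Appendix B.

### 3.2 The case of choices and top-$k$ lists

Let $1\le k\le n$, and suppose that a participant shown a menu $S$ with $|S|\ge k$ reports its $k$ best items in order. For a list $I=(i_1,\dots,i_k)$ of distinct items of $S$, let $\Pr_\lambda(I\mid S)$ be the probability of the report $I$. Ordinary choices are the case $k=1$.

**Theorem 3.** *There is an adaptive algorithm with the following property. For every distribution $\lambda$ over rankings of $[n]$, it observes at most*
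$$\exp\big(O(\Lambda(n,\varepsilon/n^k))\big)\cdot\ln(1/\delta)$$
*participants and outputs a distribution $\hat\lambda$ over rankings. With probability at least $1-\delta$,*
$$\sum_I\big|\Pr\nolimits_{\hat\lambda}(I\mid S)-\Pr\nolimits_\lambda(I\mid S)\big|\le\varepsilon\qquad\text{for all }S\subseteq[n]\text{ with }|S|\ge k .$$
*In particular, for $k=1$ the number of observations is at most $\exp\big(O(n^{1/4}\ln^4(n/\varepsilon))\big)\ln(1/\delta)$.*

The proof, in Appendix C, applies Theorem 2 once for each list $I$. The random set consists of the items outside $I$ that beat $i_k$, and every query is answered by showing a single menu repeatedly.

**Discussion: limitations.** The learner enumerates all subsets of $[n]$ and may use as many as $\exp(\tilde O(n^{1/4}))$ adaptive rounds. Also, the matrix $P$ in Lemma 3 can be read as the acceptance probability of a short two-party protocol. The $\Omega(\sqrt n)$ lower bound of [10] prevents such a protocol from improving the threshold $n^{-1/2}$ by a polynomial factor. This limits our method, but it is not a lower bound for learning.

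## 4 Consequences for Statistical Query Learning

Let $(X,Y)$ have an unknown distribution on $\{0,1\}^n\times\{-1,1\}$. A *statistical query* [21] of tolerance $\tau$ names a function $f$ with values in $[0,1]$ and receives $\mathbb E f(X,Y)$ up to an error $\tau$. We say that a task has *complexity at most $M$* if $M$ queries of tolerance $1/M$ solve it for every distribution.

**Theorem 4.**

1. *Finding a conjunction whose error is within $\varepsilon$ of that of the best conjunction has complexity at most $\exp(O(\Lambda(n,\varepsilon)))$. The same holds for disjunctions.*
2. *If $Y$ is computed from $X$ by a DNF formula with at most $s\ge1$ terms, finding a classifier with error at most $\varepsilon$ has complexity at most $\exp(O(\Lambda(n,\varepsilon/s)))$.*

The proof is in Appendix D. Razborov and Sherstov [8] showed that representing all polynomial-size DNF formulas as halfspaces over a common feature set requires $\exp(\Omega(n^{1/3}))$ features. For this class, distribution-free statistical query complexity is therefore superpolynomially smaller than the dimension of any such representation.

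## 5 Conclusions

Every random utility model can be learned on all menus from $\exp(\tilde O(n^{1/4}))$ choices. The same argument lowers the statistical query exponents for agnostic conjunctions and for DNF formulas from $1/3$ to $1/4$.

The optimal exponent remains open, and we cannot rule out a quasi-polynomial bound. Our reduction loses only a polynomial in the rank, $n$ and $1/\varepsilon$, so any improvement of Theorem 1 would carry over. A second question is whether the running time can be brought down to the number of observations.

---

# Supplemental Material

## A Approximating Disjointness (Theorem 1)

### A.1 Proofs of Intermediate Results (Lemmas 1–3)

**Proof of Lemma 1.** Let $\phi'$ be an independent copy of $\phi$. All norms of vectors and tensors are Euclidean.

*Step 1: uncentered moments.* Put $a_q:=\|\mathbb E\phi^{\otimes q}\|$, so that $a_0=1$ and $a_q^2=\mathbb E\langle\phi,\phi'\rangle^q$. For $J=(j_1,\dots,j_q)\in[n]^q$, let
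$$\phi_J:=\prod_{l=1}^q\phi(j_l)\in[0,1],\qquad b_J:=\mathbb E[\phi_J\,\phi]\in\mathbb R^n .$$
Then $a_q^2=\sum_J(\mathbb E\phi_J)^2$ and $a_{q+1}^2=\sum_J\|b_J\|^2$.

If $b_J\ne0$, the vector $v=b_J/\|b_J\|$ belongs to $\mathcal U$. Since $\langle\phi,v\rangle\le\sqrt n$, the hypothesis gives
$$\|b_J\|=\mathbb E\big[\phi_J\langle\phi,v\rangle\big]\le(1+\kappa)\,\mathbb E\phi_J+\kappa\,n^{-2p+1/2}.$$
The upper bound also holds when $b_J=0$. By the triangle inequality in $\ell_2([n]^q)$, for $q+1\le4p$ we get
$$a_{q+1}\le(1+\kappa)a_q+\kappa\,n^{-2p+(q+1)/2}\le(1+\kappa)a_q+\kappa .$$
Induction yields $a_q\le(1+2\kappa)^q$ for all $q\le4p$.

*Step 2: centered moments.* Define $\bar\phi:=\phi/(1-\kappa)-u$, and define $\bar\phi'$ and $\bar\psi$ in the same way. These vectors are orthogonal to $u$, so
$$\frac{\langle\phi,\phi'\rangle}{(1-\kappa)^2}=1+\langle\bar\phi,\bar\phi'\rangle,\qquad\frac{\langle\phi,\psi\rangle}{(1-\kappa)^2}=1+\langle\bar\phi,\bar\psi\rangle. \tag{2}$$
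Every moment $\mathbb E\langle\bar\phi,\bar\phi'\rangle^j=\|\mathbb E\bar\phi^{\otimes j}\|^2$ is nonnegative. Raise the first identity in (2) to the power $4p$, take expectations, and keep only the term $j=p$ of the binomial expansion. This gives
$$\binom{4p}{p}\|\mathbb E\bar\phi^{\otimes p}\|^2\le\frac{a_{4p}^2}{(1-\kappa)^{8p}}\le\Big(\frac{1+2\kappa}{1-\kappa}\Big)^{8p}=\Big(\frac{14}{13}\Big)^{8p}\le2^p .$$
Since $\binom{4p}{p}\ge4^p$, we have $\|\mathbb E\bar\phi^{\otimes p}\|^2\le2^{-p}$. The same argument applies to $\bar\psi$.

*Step 3: orthogonality is rare.* By independence and the Cauchy–Schwarz inequality,
$$\mathbb E\langle\bar\phi,\bar\psi\rangle^p=\big\langle\mathbb E\bar\phi^{\otimes p},\,\mathbb E\bar\psi^{\otimes p}\big\rangle\le2^{-p}.$$
If $\langle\phi,\psi\rangle=0$, then $\langle\bar\phi,\bar\psi\rangle=-1$ by (2). As $p$ is even, Markov's inequality completes the proof. $\square$

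**Proof of Lemma 2.** We construct $\mathcal D$ from $\alpha$. The dictionary $\mathcal D'$ is constructed from $\beta$ in the same way.

*Step 1: dual certificates.* The linear program that minimizes the cost subject to (1) is feasible, because $\mathcal D$ contains the standard basis. Its dual maximizes $\langle\phi,u\rangle$ over nonnegative vectors $\phi$ supported on $x$ that satisfy $\langle\phi,v\rangle\le1$ for all $v\in\mathcal D$. A dual solution remains feasible when scaled down. Hence $x$ is tight if and only if the set
$$K_x:=\big\{\phi\ge0:\ \operatorname{supp}\phi\subseteq x,\ \ \langle\phi,u\rangle=1-\kappa,\ \ \langle\phi,v\rangle\le1\text{ for all }v\in\mathcal D\big\}$$
is nonempty. This set is closed and convex, and the basis vectors force $K_x\subseteq[0,1]^n$. For tight $x$, let $\phi_x$ be its element of minimum norm. Define
$$\Psi(x):=\begin{cases}\|\phi_x\|^2&\text{if }x\text{ is tight},\\ n+1&\text{otherwise.}\end{cases}$$

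*Step 2: enlarging the dictionary.* Let $\sigma:=\kappa(2n^2)^{-p}$, and start from the standard basis. As long as some $v\in\mathcal U$ satisfies
$$\Pr_{x\sim\alpha}\big(x\text{ is tight and }\langle\phi_x,v\rangle\ge1+\kappa\big)\ge\sigma, \tag{3}$$
add $v$ to $\mathcal D$ and recompute all $\phi_x$. An addition shrinks every $K_x$, so it does not decrease any $\Psi(x)$.

Consider a set $x$ in the event in (3). If $x$ stops being tight, then $\Psi(x)$ increases by at least $1$. Otherwise, let $\tilde\phi$ be its new certificate. Since $\langle\tilde\phi,v\rangle\le1$, we have $\|\tilde\phi-\phi_x\|\ge\kappa$. Since $\tilde\phi$ lies in the old $K_x$, minimality of $\phi_x$ gives $\langle\phi_x,\tilde\phi-\phi_x\rangle\ge0$. Therefore
$$\|\tilde\phi\|^2\ge\|\phi_x\|^2+\|\tilde\phi-\phi_x\|^2\ge\|\phi_x\|^2+\kappa^2 .$$
Each addition thus raises $\mathbb E_\alpha\Psi$ by at least $\sigma\kappa^2$. As $0\le\Psi\le n+1$, there are at most $(n+1)/(\sigma\kappa^2)$ additions. Hence $|\mathcal D|\le N_p$.

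*Step 3: applying Lemma 1.* If either $x$ or $y$ is tight with probability less than $2^{-p}$, the lemma holds. Otherwise, condition on both being tight, which preserves their independence. Because (3) fails for every $v\in\mathcal U$,
$$\Pr\big(\langle\phi_x,v\rangle\ge1+\kappa\ \big|\ x\text{ is tight}\big)\le2^p\sigma=\kappa\,n^{-2p}.$$
The certificate $\psi_y$ of $y$ satisfies the same bound. By Lemma 1, the conditional probability of $\langle\phi_x,\psi_y\rangle=0$ is at most $2^{-p}$. The certificates are supported on $x$ and $y$, so they are orthogonal whenever $x\cap y=\emptyset$. $\square$

**Proof of Lemma 3.** We use induction on $h$, simultaneously for all $u,\alpha,\beta$.

*Base step.* For $h=0$, take $P=0$. Property 1 holds because $u(i)\le1$.

*Inductive step.* Let $h\ge1$, and take $\mathcal D,\mathcal D'$ from Lemma 2. Let $r(x)$ and $r'(y)$ be the indicators of tightness for $(u,\mathcal D)$ and $(u,\mathcal D')$.

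If $x$ is not tight, let $(w_v(x))_{v\in\mathcal D}$ be a cover of cost less than $1-\kappa$. If $x$ is tight, set all $w_v(x)=0$. Define $(w'_v(y))_{v\in\mathcal D'}$ likewise.

Let $e$ range over the disjoint union of $\mathcal D$ and $\mathcal D'$, and write $v_e$ for the corresponding vector. Put
$$\big(s_e(x),\,t_e(y)\big):=\begin{cases}\big(w_{v_e}(x),\ 1\big)&\text{if }e\text{ comes from }\mathcal D,\\ \big(r(x),\ w'_{v_e}(y)\big)&\text{if }e\text{ comes from }\mathcal D'.\end{cases}$$
If $x$ and $y$ are both tight, all products $s_e(x)t_e(y)$ vanish. Otherwise these products are the weights of a cover of $x$ or of $y$, so
$$\sum_es_e(x)t_e(y)\le1-\kappa,\qquad\sum_es_e(x)t_e(y)\,v_e(i)\ge u(i)\quad\text{for }i\in x\cap y. \tag{4}$$

Let $\alpha_e$ be the distribution proportional to $\alpha(x)s_e(x)$, and let $\beta_e$ be proportional to $\beta(y)t_e(y)$. If a normalizing constant is zero, choose that distribution arbitrarily. Let $P_e$ be the matrix that the induction hypothesis provides for $(h-1,v_e,\alpha_e,\beta_e)$. Define
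$$P(x,y):=r(x)r'(y)+\sum_es_e(x)\,t_e(y)\,P_e(x,y).$$

If both sets are tight, then $P(x,y)=1$ and property 1 holds. Otherwise (4) gives $0\le P(x,y)\le1$ and, for $i\in x\cap y$,
$$P(x,y)\ge\sum_es_e(x)t_e(y)\big(v_e(i)-(1-\kappa)^{h-1}\big)\ge u(i)-(1-\kappa)^h .$$

For property 2, the definitions of $\alpha_e$ and $\beta_e$ give
$$\mathbb E_{\alpha\times\beta}[s_et_eP_eZ]=\mathbb E_{\alpha\times\beta}[s_et_e]\cdot\mathbb E_{\alpha_e\times\beta_e}[P_eZ],$$
where products are entrywise. By Lemma 2, (4) and the induction hypothesis,
$$\mathbb E_{\alpha\times\beta}[PZ]\le2^{-p}+(1-\kappa)\frac{2^{-p}}\kappa=\frac{2^{-p}}\kappa .$$

Finally, scaling rows and columns does not increase rank. Hence
$$\operatorname{rank}P\le1+2N_p(2N_p+1)^{h-1}\le(2N_p+1)^h.\qquad\square$$

### A.2 Putting Things Together for Theorem 1

**Proof of Theorem 1.** Set
$$\gamma:=\frac1{2\sqrt n},\qquad d:=\big\lceil\gamma^{-1/2}\ln(4/\theta)\big\rceil,\qquad h:=\big\lceil\kappa^{-1}\ln(1/\gamma)\big\rceil .$$
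Let $p$ be the least positive even integer with $2^{-p}/\kappa\le\theta\gamma/(8d)$. Then $p=O(\ln(n/\theta))$.

Apply Lemma 3 with $u=(1,\dots,1)/\sqrt n$. Since $u(i)=2\gamma$ and $(1-\kappa)^h\le\gamma$, the resulting matrix satisfies
$$P(x,y)\ge\gamma\ \text{ if }x\cap y\ne\emptyset,\qquad\mathbb E[PZ]\le\frac{\theta\gamma}{8d}. \tag{5}$$

Let $C_d$ be the Chebyshev polynomial of the first kind of degree $d$, and define
$$Q(t):=C_d\Big(\frac{1+\gamma-2t}{1-\gamma}\Big)\Big/\,C_d\Big(\frac{1+\gamma}{1-\gamma}\Big).$$
The denominator is at least $\frac12\big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\big)^d\ge\frac12e^{2d\sqrt\gamma}$. For $t\in[\gamma,1]$ the numerator has absolute value at most one, so $|Q(t)|\le\theta/2$ there.

Moreover, $Q(0)=1$ and all roots $t_1,\dots,t_d$ of $Q$ lie in $[\gamma,1]$. Thus $Q(t)=\prod_j(1-t/t_j)$, and
$$0\le1-Q(t)\le\min\{1,\,dt/\gamma\}\qquad\text{for }t\in[0,\gamma].$$
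On $[\gamma,1]$ we have $(1-Q(t))^2\le4$. Together these bounds give
$$(1-Q(t))^2\le4dt/\gamma\qquad\text{for all }t\in[0,1]. \tag{6}$$

Put $G(x,y):=Q(P(x,y))$. Treating intersecting and disjoint pairs separately, (5) and (6) yield
$$\mathbb E(G-Z)^2\le\frac{\theta^2}4+\frac{4d}\gamma\,\mathbb E[PZ]\le\theta .$$

The $j$th entrywise power of $P$ has rank at most $(\operatorname{rank}P)^j$. Hence $\operatorname{rank}G\le(1+\operatorname{rank}P)^d$. Since $\ln N_p=O(p\ln n)$, this is at most
$$\exp\big(O(d\,h\,p\ln n)\big)=\exp\big(O(\Lambda(n,\theta))\big).\qquad\square$$

## B Learning One Random Set (Theorem 2)

### B.1 Proofs of Intermediate Results (Lemmas 4 and 5)

**Proof of Lemma 4.** If $\mu=0$, the empty list works. Otherwise, start from the empty list. Given $U_1,\dots,U_m$, define
$$\rho(T):=\min_{c\in\mathbb R^m}\Big\{\Big\|Z_T-\sum_ac_aZ_{U_a}\Big\|_\mu^2+\theta\|c\|_2^2\Big\}.$$
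While some $T$ has $\rho(T)>\theta$, append it to the list. When the process stops, the minimizer for each $T$ has both required properties. It remains to bound the length $m$ of the list at any stage.

*Step 1: the determinant grows.* Let $K$ be the Gram matrix of $Z_{U_1},\dots,Z_{U_m}$ in $L^2(\mu)$, and let $b_a:=\mu(Z_TZ_{U_a})$. Minimizing the quadratic gives
$$\rho(T)=\|Z_T\|_\mu^2-b^\top(K+\theta I)^{-1}b .$$
By the Schur complement formula, appending $T$ multiplies $\det(I+K/\theta)$ by $1+\rho(T)/\theta>2$. Hence $\det(I+K/\theta)\ge2^m$.

*Step 2: the determinant is small.* Suppose $m\ge1$. Apply Theorem 1 with accuracy $\theta/4$, taking $\alpha$ proportional to $\mu$ and $\beta$ uniform on the list. Let $R=\exp(O(\Lambda(n,\theta)))$ be the rank bound, which does not depend on $m$. Since $\mu$ has mass at most one,
$$\sum_{a=1}^m\|Z_{U_a}-G(\cdot,U_a)\|_\mu^2\le m\theta/4 .$$
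The functions $G(\cdot,U_a)$ span a space of dimension at most $R$. By the Eckart–Young theorem, the eigenvalues of $K$ other than the $R$ largest sum to at most $m\theta/4$. Every eigenvalue is at most $\operatorname{tr}K\le m$. Therefore
$$2^m\le\det(I+K/\theta)\le(1+m/\theta)^R\,e^{m/4}.$$
Taking logarithms and using $\ln(1+z)\le\sqrt z$, we get $(\ln2-\frac14)m\le R\sqrt{m/\theta}$. Thus $m\le6R^2/\theta$. $\square$

**Proof of Lemma 5.** Apply Lemma 4 with $\theta:=\varepsilon/(2n^3)$, and put $U_0:=\emptyset$. Define
$$\mathcal Q(\mu):=\big\{U_a\cup U_b\cup W:\ 0\le a,b\le m,\ \ W\subseteq[n],\ |W|\le3\big\}.$$
This family has at most $(m+1)^2(n+1)^3$ members.

Fix $T\subseteq[n]$, and let $T_j:=\{i\in T:i<j\}$. Splitting according to the least element of $x\cap T$ gives
$$Z_T=1-\sum_{j\in T}(1-Z_{\{j\}})\,Z_{T_j}.$$
Let $g_j$ be the approximation of $Z_{T_j}$ from Lemma 4. Define
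$$g:=1-\sum_{j\in T}(1-Z_{\{j\}})\,g_j,\qquad\ell:=\sum_{j\in T}(1-Z_{\{j\}}),$$
$$g_+:=g^2,\qquad g_-:=g^2(1-\ell).$$
Note that $\ell(x)=|x\cap T|$. These functions have three properties.

*(a) Pointwise bounds.* If $x\cap T=\emptyset$, then $g(x)=1$ and $\ell(x)=0$, so $g_\pm(x)=1$. Otherwise $\ell(x)\ge1$, so $g_-(x)\le0\le g_+(x)$. Hence $g_-\le Z_T\le g_+$ everywhere.

*(b) A small gap under $\mu$.* The triangle inequality gives $\|g-Z_T\|_\mu\le n\sqrt\theta$. Since $Z_T$ vanishes wherever $\ell>0$, we have $g_+-g_-=\ell g^2\le n(g-Z_T)^2$. Therefore $\mu(g_+-g_-)\le n^3\theta=\varepsilon/2$.

*(c) Small coefficients.* Expand the products using $1=Z_\emptyset$ and $Z_UZ_{U'}=Z_{U\cup U'}$. Both $g_+$ and $g_-$ become linear combinations of the functions $Z_U$ with $U\in\mathcal Q(\mu)$. The coefficients of each $g_j$ have $\ell_1$ norm at most $\sqrt m$. Those of $g_\pm$ therefore have $\ell_1$ norm at most $B:=(1+2n\sqrt m)^2(1+2n)$.

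Choose $M_0$ to be at least $(m+1)^2(n+1)^3$ and at least $2B/\varepsilon$, with $m$ replaced by its upper bound from Lemma 4. Then $M_0=\exp(O(\Lambda(n,\varepsilon)))$, independently of $\mu$.

If $\nu$ satisfies the hypothesis of the lemma, then (c) gives $|\nu(g_\pm)-\mu(g_\pm)|\le\varepsilon/2$. With (a) and (b), we conclude that
$$\nu(Z_T)\le\nu(g_+)\le\mu(g_+)+\varepsilon/2\le\mu(Z_T)+\varepsilon,$$
$$\nu(Z_T)\ge\nu(g_-)\ge\mu(g_-)-\varepsilon/2\ge\mu(Z_T)-\varepsilon.\qquad\square$$

### B.2 Putting Things Together for Theorem 2

**Proof of Theorem 2.** Adjoin a point $\bot$ with $Z_U(\bot)=0$ for all $U$. Placing the missing mass at $\bot$ identifies subdistributions with probability distributions on $2^n+1$ points.

Let $\Delta:=1/M_0$, and let $\mu_1$ be uniform on these points. Round $t$ proceeds as follows.

1. Query every $U\in\mathcal Q(\mu_t)$ with tolerance $\Delta/4$, obtaining an answer $a_U$.
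2. If $|a_U-\mu_t(Z_U)|\le3\Delta/4$ for all these sets, output $\mu_t$.
3. Otherwise, choose a violating set $U$, and let $\zeta$ be the sign of $a_U-\mu_t(Z_U)$. Let $\mu_{t+1}$ be proportional to $\mu_t\exp(\Delta\zeta Z_U)$.

If the algorithm stops, then $|\nu(Z_U)-\mu_t(Z_U)|\le\Delta$ on $\mathcal Q(\mu_t)$. The output is then correct by Lemma 5.

If it updates, then $\zeta\big(\nu(Z_U)-\mu_t(Z_U)\big)\ge\Delta/2$. Hoeffding's lemma gives
$$\ln\mu_t\big(e^{\Delta\zeta Z_U}\big)\le\Delta\zeta\,\mu_t(Z_U)+\Delta^2/8 .$$
Consequently,
$$\mathrm{KL}(\nu\|\mu_t)-\mathrm{KL}(\nu\|\mu_{t+1})=\Delta\zeta\,\nu(Z_U)-\ln\mu_t\big(e^{\Delta\zeta Z_U}\big)\ge3\Delta^2/8 .$$
The divergence is nonnegative and starts at no more than $\ln(2^n+1)\le n$. There are thus at most $3nM_0^2$ updates. The theorem holds with $M:=4nM_0^3$. $\square$

## C Learning Choices and Top-$k$ Lists (Theorem 3)

**Proof of Theorem 3.** Fix a list $I=(i_1,\dots,i_k)$ of distinct items, which we also regard as a set. Write $a\succ_\pi b$ if the ranking $\pi$ prefers $a$ to $b$. Define the subdistribution
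$$\nu_I(x):=\Pr_{\pi\sim\lambda}\Big(i_1\succ_\pi\dots\succ_\pi i_k\ \text{ and }\ \{j\notin I:j\succ_\pi i_k\}=x\Big).$$
A participant reports $I$ from the menu $U\cup I$ exactly when $i_1\succ_\pi\dots\succ_\pi i_k$ and no item of $U\setminus I$ beats $i_k$. Hence
$$\nu_I(Z_U)=\Pr\nolimits_\lambda(I\mid U\cup I)\qquad\text{for all }U\subseteq[n]. \tag{7}$$

For each of the at most $n^k$ lists, run the algorithm of Theorem 2 on $\nu_I$ with accuracy $\varepsilon':=\varepsilon/(2n^k)$. Let $M$ be the corresponding query bound, and abort any run that exceeds it.

To answer a query $U$, show the menu $U\cup I$ to $\lceil M^2\ln(2n^kM/\delta)\rceil$ new participants, and return the fraction who report $I$. Conditionally on the past, (7) and Hoeffding's inequality show that the error exceeds $1/M$ with probability at most $\delta/(n^kM)$. With probability at least $1-\delta$, all answers in all runs are therefore valid. On this event, the outputs $\mu_I$ satisfy
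$$\big|\mu_I(Z_S)-\Pr\nolimits_\lambda(I\mid S)\big|\le\varepsilon'\qquad\text{for all }I\text{ and all }S\supseteq I. \tag{8}$$

Now output any distribution $\hat\lambda$ over rankings that satisfies (8) in place of $\lambda$. This is a linear feasibility problem, and $\lambda$ is a solution on the event above. If a run aborts or the problem is infeasible, output an arbitrary distribution.

On the same event, $\Pr_{\hat\lambda}(I\mid S)$ and $\Pr_\lambda(I\mid S)$ differ by at most $2\varepsilon'$. Summing over the lists gives error at most $\varepsilon$ for each menu. The total number of participants is at most
$$n^kM\big\lceil M^2\ln(2n^kM/\delta)\big\rceil\le\exp\big(O(\Lambda(n,\varepsilon/n^k))\big)\ln(1/\delta).\qquad\square$$

## D Statistical Query Learning (Theorem 4)

**Proof of Theorem 4.** Let $x$ be the set of those among the $2n$ literals that $X$ falsifies. The conjunction of a set $T$ of literals takes the value $Z_T(x)$.

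Given a known function $W(X,Y)$ with values in $[0,1]$, the map $U\mapsto\mathbb E[W\,Z_U(x)]$ has the form $\nu(Z_U)$ for a subdistribution $\nu$. Each query to $\nu$ is a statistical query. Theorem 2 therefore gives the following procedure.

> $(\ast)$ For any such $W$ and any accuracy $a$, all the numbers $\mathbb E[WZ_T]$ can be estimated within $a$ with complexity at most $\exp(O(\Lambda(n,a)))$.

*Part 1.* The error of the conjunction $T$ is
$$\Pr(Y=1)+\mathbb E\big[\mathbb I\{Y=-1\}Z_T\big]-\mathbb E\big[\mathbb I\{Y=1\}Z_T\big].$$
The first term does not depend on $T$. Estimate the other two within $\varepsilon/4$ by $(\ast)$, and minimize the estimated difference. The excess error is at most $\varepsilon$. Disjunctions follow by negating the literals and the label.

*Part 2.* That agnostic learning of conjunctions implies learning of DNF formulas goes back to [22]. We give a direct argument using Frank–Wolfe steps [23].

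Let $B:=2s+1$, and let $\mathcal K$ be the convex hull of the functions $\pm BZ_T$. For $F\in\mathcal K$, define
$$L(F):=\mathbb E\big[(1-YF)_+^2\big].$$
The error of $\operatorname{sign}F$ is at most $L(F)$. If the terms of the target formula are $T_1,T_2,\dots$, then $F^*:=2\sum_jZ_{T_j}-1$ lies in $\mathcal K$ and satisfies $YF^*\ge1$. Thus $L(F^*)=0$.

The derivative of $L$ at $F$ in the direction $H$ is
$$L'_F(H)=-2\,\mathbb E\big[(1-YF)_+\,YH\big].$$
Apply $(\ast)$ to the two weights $\mathbb I\{Y=\pm1\}(1-YF)_+/(B+1)$, with accuracy $\varepsilon/(16B(B+1))$. This estimates every $L'_F(\pm BZ_T)$ within $\varepsilon/4$. We can therefore find a vertex $H$ of $\mathcal K$ with $L'_F(H)\le L'_F(F^*)+\varepsilon/2$. By convexity of $L$,
$$L'_F(H-F)\le-L(F)+\varepsilon/2 .$$

Replace $F$ by $F^+:=(1-\xi)F+\xi H$, where $\xi:=\varepsilon/(16B^2)$. The function $z\mapsto(1-z)_+^2$ has a $2$-Lipschitz derivative, and $|H-F|\le2B$. Hence
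$$L(F^+)\le L(F)+\xi L'_F(H-F)+4B^2\xi^2\le(1-\xi)L(F)+\tfrac34\,\xi\varepsilon .$$
Start from $F=0$, where $L(F)=1$. After $\lceil\xi^{-1}\ln(4/\varepsilon)\rceil$ steps we have $L(F)\le\varepsilon$. The total complexity is at most $\exp(O(\Lambda(n,\varepsilon/s)))$. $\square$
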